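# NEARLY TIGHT SAMPLE COMPLEXITY FOR DISTRIBUTION-FREE BLACK-BOX OPTIMIZATION OF CONVEX QUANTILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many independent simulation outputs are needed to minimize a quantile when nothing is assumed about the density, tails, or differentiability of the output distribution. A solution is allowed an error $\varepsilon$ in the probability level $\varphi$ and a relative error $\delta$ in value. The quantile functions at levels in $[\varphi-\varepsilon,\varphi]$ are assumed convex and continuous on a convex body in $\Re^d$. Let $\Gamma=d\log(1/\delta)$. For $d\ge4$, $\varepsilon\le\varphi(1-\varphi)/2$, and $\delta\le cd^{-9}$, we prove that the minimax sample size on every convex body is of order $\Gamma^3\varphi(1-\varphi)/\varepsilon^2$, up to a factor $\log^4\Gamma$. The upper bound is attained by a perturbation algorithm whose gains depend only on $d$ and $\delta$. If convexity holds only at the level $\varphi$, exponentially many observations can be necessary.

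## 1 INTRODUCTION

Suppose that a simulation run at a decision $\theta\in\Theta\subset\Re^d$ returns a random cost $Y(\theta)$ with unknown cumulative distribution function (c.d.f.) $F(\cdot;\theta)$. Write $q(\theta;u)=\inf\{y:F(y;\theta)\ge u\}$. Given $\varphi\in(0,1)$, black-box quantile optimization seeks a decision that attains

$$q^*=\min_{\theta\in\Theta}q(\theta;\varphi)\tag{1}$$

using output observations alone.

The main gradient-based methods for (1) are the quasi-gradient algorithm of Kibzun and Matveev (2012) and the multi-timescale recursions of Song et al. (2023) and Hu et al. (2023). Song et al. (2023) observe that indicators of the form $I\{Y\le y\}$ suffice to find a descent direction, and they combine this with the simultaneous perturbation (SP) technique of Spall (1992). Their QO-TSP algorithm has a mean absolute error bound of order about $k^{-2/7}$ after $k$ iterations. This requires a thrice differentiable c.d.f., a density bounded away from zero, and strong convexity. The dependence on $d$ is not quantified. They also report that good gains vary greatly between problems, and leave their selection open.

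Quantile *estimation* needs no such assumptions or tuning. For every distribution, an order statistic of about $\varphi(1-\varphi)/\varepsilon^2$ observations is accurate to within $\varepsilon$ in probability level. We ask whether *optimization* admits a guarantee of the same kind, and what it costs.

Let $V=\max_\Theta q(\cdot;\varphi)-q^*$. We call $\theta\in\Theta$ an *$(\varepsilon,\delta)$-solution* if

$$q(\theta;\varphi-\varepsilon)\le q^*+\delta V,\quad\text{or equivalently,}\quad P\big(Y(\theta)\le q^*+\delta V\big)\ge\varphi-\varepsilon.\tag{2}$$

Consider all problems on a convex body $\Theta$ for which $q(\cdot;u)$ is convex and continuous for each $u\in[\varphi-\varepsilon,\varphi]$. Let $N^*$ be the smallest budget of independent observations with which some algorithm finds an $(\varepsilon,\delta)$-solution of each such problem with probability at least $2/3$. Our main result is that

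$$c\,\Gamma^3\,\frac{\varphi(1-\varphi)}{\varepsilon^2}\ \le\ N^*\ \le\ C\,\Gamma^3(\log\Gamma)^4\,\frac{\varphi(1-\varphi)}{\varepsilon^2},\qquad\Gamma=d\log\frac1\delta,\tag{3}$$

whenever $d\ge4$, $\varepsilon\le\varphi(1-\varphi)/2$, and $\delta\le cd^{-9}$. Here $c$ and $C$ are absolute constants.

Up to a constant, $\Gamma$ is the number of bits needed to write down a solution. Optimization therefore costs about the cube of that number times the cost of estimating one quantile. For fixed $d$, $\varphi$, and $\varepsilon$ in this range, the best worst-case error after $N$ observations is $\delta=\exp(-N^{1/3+o(1)})$. This is faster than every power of $N$, but slower than geometric. The criterion (2) differs from that of Song et al. (2023), so (3) does not replace asymptotic rates that exploit smoothness.

A tolerance in the probability level is standard when selecting among finitely many systems (Szörényi et al. 2015, Howard and Ramdas 2022). For continuous decisions, Torossian et al. (2019) give a partitioning method that does not use convexity.

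Much more is known for convex *means*. Polynomial dependence on $d$ at the root-$N$ rate goes back to Agarwal et al. (2013). Newton-type methods with adaptive Gaussian perturbations reach a cubic dependence in several settings (Lattimore and György 2023, Fokkema et al. 2024). Under a uniform second-moment bound, the exponent of $d$ at high accuracy lies between $5/2$ (Rajaraman and Han 2026) and $2+1/\sqrt2$ (Obozov et al. 2026). These results use unbiased observations with a uniform noise bound, and neither is available here.

Two earlier works are closest to our proofs. Lee and Valiant (2016) minimize star-convex functions in polynomial time, including random functions with a common minimizer and minimum value. We borrow their ideas of working on a logarithmic scale and differentiating a Gaussian average in both its center and its width. Our algorithm replaces their cutting planes with a stochastic approximation recursion, related to the Newton-type methods above and to covariance matrix adaptation (Hansen and Ostermeier 2001). An exact identity for its leading-order increments gives the cubic dependence on both $d$ and $\log(1/\delta)$.

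From Rajaraman and Han (2026) we take the hidden linear tube, the posterior Fisher information matrices, and the plan of proving anti-concentration and counting large eigenvalues. We make the noise multiplicative, tune it to the level tolerance, and control a log-determinant where they control a trace. These changes yield the lower bound in (3).

Section 2 develops the algorithm. Section 3 proves the two bounds. Section 4 gives examples and shows that convexity at a single level is not enough, and Section 5 concludes.

## 2 AN ADAPTIVE PERTURBATION ALGORITHM FOR QUANTILE OPTIMIZATION

Let $\mathbb B(r)$ be the centered Euclidean ball of radius $r$ and $\mathbf I$ the identity matrix. Write $\|x\|_\Lambda^2=x^T\Lambda x$. By the theorem of John (1948), an affine change of variables gives $\mathbb B(1/d)\subseteq\Theta\subseteq\mathbb B(1)$, which we assume until Section 3.2. Let $\pi(y)=\inf\{t>0:y\in t\Theta\}$ be the gauge of $\Theta$.

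Like QO-TSP, our algorithm perturbs all coordinates at once and is driven by indicators. It differs in three ways.

First, it evaluates a point $y\in\Theta$ by $\hat Y(y)$, the $\lceil b(\varphi-\varepsilon/2)\rceil$th smallest of $b$ fresh observations. By the inverse transform, we may write

$$\hat Y(y)=q(y;U),\tag{4}$$

where $U$ is the corresponding order statistic of $b$ uniform variables. The law of $U$ does not depend on $y$. When $U\in[\varphi-\varepsilon,\varphi]$, the evaluation is the exact value of a random convex function that is at most $q^*$ at the optimum. This removes the need to control the bias of the sample quantile.

Second, the threshold in the indicator is an evaluation at another, independently perturbed point. Two feasible points are compared by $\hat Y$ and two infeasible points by $\pi$, with larger values being worse. An infeasible point is worse than a feasible one and is never simulated.

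Third, the perturbation is Gaussian, with a precision matrix $\Lambda_k$ learned from the same indicators.

We call the resulting method quantile optimization via adaptive perturbation (QO-AP).

**QO-AP**

*Step 0*: Specify gains $\alpha,\beta$, a batch size $b$, and an iteration count $n$. Set $\theta_0=0$, $\Lambda_0=\mathbf I$, and $D=1$.

*Step 1*: For $k=0,\dots,n-1$, draw independent $Z_k,Z_k'\sim N(0,\mathbf I)$ and evaluate

$$X_k=\theta_k+\Lambda_k^{-1/2}Z_k,\qquad X_k'=\theta_k+\Lambda_k^{-1/2}Z_k'.$$

Let $I_k=1$ if $X_k$ is strictly worse than $X_k'$, and $I_k=0$ otherwise. With $g_k=\Lambda_k^{1/2}Z_k$ and $a_k=\alpha+\frac\beta2(d+1-\|Z_k\|^2)$, compute

$$\bar\Lambda_{k+1}=\Lambda_k+\beta I_k(g_kg_k^T-\Lambda_k)+\alpha^2\mathbf I,\tag{5}$$

$$\theta_{k+1}=\Pi_\Theta\big[\theta_k-a_kI_k\bar\Lambda_{k+1}^{-1}g_k\big],\tag{6}$$

where $\Pi_\Theta$ is the projection in the norm $\|\cdot\|_{\bar\Lambda_{k+1}}$. If $\det\bar\Lambda_{k+1}<e^dD$, set $\Lambda_{k+1}=\bar\Lambda_{k+1}$. Otherwise, start a new *epoch* by setting $\Lambda_{k+1}=\bar\Lambda_{k+1}/2$ and $D=\det\Lambda_{k+1}$.

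*Step 2*: Return the evaluated feasible point with the smallest $\hat Y$ (or $\theta_0$ if there is none).

The correction to $\alpha$ in $a_k$ makes the leading terms of (5) and (6) combine into an exact derivative; see (13). Halving the precision matrix keeps the optimum at a controlled distance in the current norm.

For a sufficiently large absolute constant $K$, put $L=\log(Kd/\delta)$ and $\lambda=K\log(dL)$, and choose

$$\alpha=\frac1{dL\lambda^2},\qquad\beta=\frac{\alpha}{16d\lambda},\qquad n=\lceil K(dL\lambda)^3\rceil,\qquad b=\Big\lceil\frac{\lambda\varphi(1-\varphi)}{\varepsilon^2}\Big\rceil.\tag{7}$$

No feature of the output distribution, including $q^*$ and $V$, enters (7).

## 3 CONVERGENCE PROPERTIES OF QO-AP

We work under the following conditions.

***A1.*** *The set $\Theta$ is known, convex, and compact, with nonempty interior. Given the past, an observation at $\theta\in\Theta$ has c.d.f. $F(\cdot;\theta)$.*

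***A2.*** *For each $u\in[\varphi-\varepsilon,\varphi]$, the function $q(\cdot;u)$ is convex and continuous on $\Theta$.*

***A3.*** *$0<\varepsilon\le\varphi(1-\varphi)/2$ and $0<\delta\le1/2$.*

A1 excludes common random numbers. A2 allows atoms, outputs without moments, and a spread that changes by any factor across $\Theta$.

### 3.1 Finite-Time Global Convergence

**Theorem 1** Let A1–A3 hold and let $d\ge1$. With the parameters (7), QO-AP returns an $(\varepsilon,\delta)$-solution with probability at least $0.9$. It uses at most

$$2nb=O\Big((dL)^3\log^4(dL)\,\frac{\varphi(1-\varphi)}{\varepsilon^2}\Big)$$

observations, where the implied constant is absolute.

The proof shows that, until a solution is evaluated, a fixed simplex of near-optimal points stays inside an ellipsoid whose volume keeps shrinking.

Below, $c$ and $C$ denote positive absolute constants that do not depend on $K$. Since $\lambda\ge K$ and $dL=e^{\lambda/K}$, for every fixed $j$ and $c$ we have

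$$(dL\lambda)^je^{-c\lambda}\to0\quad\text{as }K\to\infty,\text{ uniformly in }d\text{ and }\delta.\tag{8}$$

We also have $\log(dL\lambda)\le5L$ and $n\le2(dL\lambda)^4$.

If $V=0$, every point is a solution. Otherwise we may assume $q^*=0$ and $V=1$, because QO-AP only compares outputs.

Use (4) with independent levels $U_k,U_k'$. Bernstein's inequality for the binomial distribution and A3 give $P(U\notin[\varphi-\varepsilon,\varphi])\le2e^{-\lambda/13}$. By (8), all $2n$ levels lie in this interval with probability at least $0.95$. Call an evaluation a *hit* if its point is feasible and $\hat Y\le\delta$. If all levels lie in the interval and a hit occurs, then the returned point satisfies (2).

It therefore suffices to clip the levels to $[\varphi-\varepsilon,\varphi]$ and show that a hit occurs with probability at least $0.95$.

Let $\theta^*$ solve (1), and define the *anchors*

$$x_0=(1-\delta/2)\theta^*,\qquad x_i=x_0+\frac{\delta}{4d}e_i,\quad i=1,\dots,d,$$

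where $e_i$ is the $i$th unit vector. Each anchor has the form $x=(1-\delta/2)\theta^*+(\delta/2)y$ with $\pi(y)\le1/2$. Hence $\pi(x)\le1-\delta/4$, and $q(x;u)\le q(x;\varphi)\le\delta/2$ for $u\le\varphi$.

For $u\in[\varphi-\varepsilon,\varphi]$, define the *score*

$$s_u(y)=\begin{cases}\log\max\{q(y;u)-\delta/2,\ \delta/2\},&y\in\Theta,\\[2pt]\log\big[\tfrac4\delta\big(\pi(y)-1+\tfrac\delta4\big)\big],&y\notin\Theta.\end{cases}$$

The score is negative on $\Theta$ and positive outside. It equals $s_{\min}=\log(\delta/2)$ exactly at hits. Let $S_k=s_{U_k}(X_k)$ and $S_k'=s_{U_k'}(X_k')$. Before the first hit, $I_k=I\{S_k>S_k'\}$. We take this as the definition of $I_k$ for all $k$, which does not change the time of the first hit.

**Lemma 1** For an anchor $x$, a point $y\in\Re^d$, and $t\ge0$, the point $y_t=x+e^{-t}(y-x)$ satisfies

$$s_u(y_t)\le\max\{s_u(y)-t,\ s_{\min}\}.$$

*Proof.* If $y\in\Theta$, convexity gives $q(y_t;u)-\delta/2\le e^{-t}(q(y;u)-\delta/2)$, which implies the claim. If $y\notin\Theta$, convexity gives

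$$\pi(y_t)-1+\delta/4\le e^{-t}(\pi(y)-1+\delta/4).$$

This proves the claim before the time $t_0$ at which $y_t$ enters $\Theta$, and it shows that $s_u(y)\ge t_0$. Thus $s_u(y_{t_0})<0\le s_u(y)-t_0$. For $t\ge t_0$, apply the first case to $y_{t_0}$. ∎

Fix an anchor $x$. Let $\mathscr F_k$ be the history before iteration $k$, and write $E_k=E[\,\cdot\mid\mathscr F_k]$. Let $p_k$ be the conditional probability that the evaluation at $X_k'$ is a hit. Put

$$v=\Lambda_k^{1/2}(x-\theta_k),\qquad r_k=\|v\|,\qquad\bar r_{k+1}=\|x-\theta_{k+1}\|_{\bar\Lambda_{k+1}}.$$

For a Lipschitz function $\chi:\Re^d\to\Re$, define

$$\mathcal A\chi(z)=\chi(z)\big(d-z^T(z-v)\big)+\nabla\chi(z)^T(z-v).$$

The next lemma takes the place of a lower bound on the output density. Two independent scores in a bounded range must often be close, so moving one of the points toward $x$ often reverses their order.

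**Lemma 2** (i) If $\chi\ge0$, then $E_k[I_k\mathcal A\chi(Z_k)]\le0$. (ii) If $p_k\le1/4$, then $E_k[I_k\mathcal A1(Z_k)]\le-c/L$.

*Proof.* Condition on $\mathscr F_k$ and drop the index $k$. Let $\psi(z)=P(I=1\mid Z=z)$, let $Z^t=v+e^{-t}(Z-v)$, and let $\phi$ be the standard normal density on $\Re^d$. A change of variables gives

$$E[\chi(Z)\psi(Z^t)]=\int\psi(z)\,e^{dt}\,(\chi\phi)\big(v+e^t(z-v)\big)\,dz.$$

Differentiating at $t=0$ by dominated convergence, we obtain

$$E[I\mathcal A\chi(Z)]=\lim_{t\downarrow0}t^{-1}E\big[\chi(Z)\big(\psi(Z^t)-\psi(Z)\big)\big].\tag{9}$$

Replacing $Z$ by $Z^t$ replaces $X$ by $x+e^{-t}(X-x)$. Lemma 1 therefore gives $\psi(Z^t)\le\psi(Z)$, which proves (i). Since $S'\ge s_{\min}$, it also gives

$$E[\psi(Z)-\psi(Z^t)]\ge P(S-t\le S'<S).\tag{10}$$

By (5), $\Lambda_k\succeq(\alpha^2/2)\mathbf I$. With probability at least $3/4$ we have $\|Z\|\le2\sqrt d$, and then $\pi(X)\le d(1+2\sqrt{2d}/\alpha)$. Thus, if $p_k\le1/4$, there is an $\ell\le CL$ with $P(s_{\min}<S\le s_{\min}+\ell)\ge1/2$.

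By Lemma 1, $s_u$ takes each value above $s_{\min}$ at most once on each ray from $x$. Integration in polar coordinates shows that $S$ has no atoms above $s_{\min}$.

Divide $(s_{\min},s_{\min}+\ell]$ into $\lceil\ell/t\rceil$ intervals of length at most $t$. The scores $S$ and $S'$ are independent and identically distributed. By the Cauchy–Schwarz inequality, they fall in the same interval with probability at least $1/(4\lceil\ell/t\rceil)$. By symmetry, the right side of (10) is at least half of this. Now (9) gives $E[I\mathcal A1(Z)]\le-1/(8\ell)$. ∎

We next relate $\mathcal A$ to the recursion. Projection onto $\Theta$ does not increase the distance to $x$. Also, $\bar\Lambda_{k+1}\succeq\Lambda_k/2$ and $\|x-\theta_k\|\le2$. Expanding the square in (6) therefore gives

$$\bar r_{k+1}^2-r_k^2\le I_k\big[2a_kZ_k^Tv+\beta\big((Z_k^Tv)^2-r_k^2\big)\big]+4\alpha^2+2a_k^2\|Z_k\|^2.\tag{11}$$

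The matrix $\mathbf I+\beta(Z_kZ_k^T-\mathbf I)$ has the eigenvalue $1-\beta$ with multiplicity $d-1$, and one eigenvalue $1+\beta(\|Z_k\|^2-1)$. Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we obtain from (5) that

$$\log\frac{\det\bar\Lambda_{k+1}}{\det\Lambda_k}\ge\beta I_k(\|Z_k\|^2-d)-\beta^2(d+\|Z_k\|^4).\tag{12}$$

For $\chi_v(z)=2\alpha+\beta z^Tv$, the definition of $a_k$ gives the identity

$$\mathcal A\chi_v(Z_k)=2a_kZ_k^Tv+\beta\big((Z_k^Tv)^2-r_k^2\big)-2\alpha(\|Z_k\|^2-d).\tag{13}$$

Combining (11)–(13) yields

$$\bar r_{k+1}^2-r_k^2-\frac{2\alpha}\beta\log\frac{\det\bar\Lambda_{k+1}}{\det\Lambda_k}\ \le\ \zeta_k:=I_k\mathcal A\chi_v(Z_k)+\eta_k,\tag{14}$$

where $\eta_k=4\alpha^2+2a_k^2\|Z_k\|^2+2\alpha\beta(d+\|Z_k\|^4)$.

Set $R=16d\sqrt\lambda$, so that $\alpha/\beta=R\sqrt\lambda$ and $2\alpha d/\beta=R^2/8$. Let $T_k=1+\|Z_k\|^2/d+(Z_k^Tv)^2/R^2$.

**Lemma 3** There are numbers $B=C\alpha d\lambda$ and $\mu=c\alpha/L\le B/2$ such that, for large $K$, the following hold whenever $r_k\le R$.

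(i) $P(T_k>3\lambda\mid\mathscr F_k)\le2(d+1)e^{-\lambda/2}$.

(ii) If $T_k\le3\lambda$, then $|\zeta_k|\le B$ and $\bar r_{k+1}^2\le r_k^2+B$.

(iii) If $p_k\le1/4$, then $E_k[\zeta_kI\{T_k\le3\lambda\}]\le-2\mu$.

*Proof.* The coordinates of $Z_k$ and the variable $Z_k^Tv/R$ are centered normal with variance at most one. This proves (i), and it shows that each fixed moment of $T=T_k$ is bounded by an absolute constant.

Directly from the definitions,

$$|a_k|\le\alpha(1+T/\lambda),\qquad|Z_k^Tv|\le16d\sqrt{\lambda T},$$

$$\beta\big|(Z_k^Tv)^2-r_k^2\big|\le16\alpha dT,\qquad\eta_k\le C\alpha^2dT(1+T/\lambda)^2.$$

Hence $E_k\eta_k\le C\alpha^2d$. Moreover, $\zeta_k$, $\mathcal A\chi_v(Z_k)$, $\alpha\mathcal A1(Z_k)$, and the right side of (11) are all bounded in absolute value by

$$C\alpha d\lambda(1+T/\lambda)^3.\tag{15}$$

This proves (ii).

For (iii), write $\chi_v=\alpha+\chi^+-\chi^-$, where $\chi^\pm$ are the positive and negative parts of $\alpha+\beta z^Tv$. Lemma 2 gives

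$$E_k[I_k\mathcal A(\alpha+\chi^+)(Z_k)]\le-c\alpha/L.$$

The term $\mathcal A\chi^-(Z_k)$ vanishes unless $Z_k^Tv\le-R\sqrt\lambda$, an event of probability at most $e^{-\lambda/2}$. On that event it equals $\mathcal A(\alpha-\chi_v)(Z_k)$ almost surely. Apply (15) and the Cauchy–Schwarz inequality to this event and to $\{T>3\lambda\}$. The result is

$$E_k[\zeta_kI\{T\le3\lambda\}]\le-\frac{c\alpha}L+C\alpha^2d+C\alpha d^{3/2}\lambda e^{-\lambda/4}.$$

Since $\alpha d=1/(L\lambda^2)$, (8) shows that for large $K$ the last two terms sum to at most half the magnitude of the first. ∎

*Proof of Theorem 1.* If $r_k\le R$, define

$$\xi_k=\zeta_kI\{T_k\le3\lambda\}-8B\,I\{S_k'=s_{\min}\},$$

and otherwise set $\xi_k=-B$. Then $\xi_k\in[-9B,B]$ and $E_k\xi_k\le-2\mu$. Indeed, when $r_k\le R$, Lemma 3 covers the case $p_k\le1/4$, while $p_k>1/4$ gives $E_k\xi_k\le B-2B$.

Let $\gamma=\mu/(13B^2)$. By Hoeffding's lemma, for each fixed $j$ the process $\exp\big(\gamma\sum_{i=j}^{k-1}(\xi_i+\mu)\big)$, $k\ge j$, is a supermartingale. By (7), $\gamma R^2/8\ge cd\lambda$. The maximal inequality shows that, with probability at least $1-e^{-cd\lambda}$,

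$$\sum_{i=j}^{k-1}\xi_i\le\frac{R^2}8-\mu(k-j)\qquad\text{for all }j\le k\le n.\tag{16}$$

Take a union bound over $j$ and the $d+1$ anchors, and use Lemma 3(i) and (8). With probability at least $0.95$, for every anchor, (16) holds for all $j$, and $T_k\le3\lambda$ whenever $r_k\le R$. We show that a hit occurs on this event.

Suppose it does not. Then $\xi_k=\zeta_k$ whenever $r_k\le R$. Consider an epoch that starts at time $j$ with $r_j^2\le R^2/2$, as the first epoch does. Within the epoch, $\log(\det\Lambda_k/\det\Lambda_j)<d$. By induction on $k$, summing (14) and applying (16) gives

$$r_k^2\le r_j^2+\frac{2\alpha d}\beta+\frac{R^2}8-\mu(k-j)\le\frac34R^2-\mu(k-j)\tag{17}$$

throughout the epoch. At its last iteration, $\bar r_{k+1}^2\le\frac34R^2+B\le R^2$. After the halving, the next epoch again starts with $r_{k+1}^2\le R^2/2$. Thus $r_k\le R$ for all $k$ and all anchors.

Since $r_k^2\ge0$, (17) limits each epoch to at most $R^2/\mu\le Cd^3L^2\lambda^3$ iterations. So at least $KL/C-1$ epochs are completed. Each raises $\log D$ by at least $(1-\log2)d$, and therefore $\log\det\Lambda_k\ge cKdL$ for some $k$.

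On the other hand,

$$\frac\delta{4d}\sqrt{(\Lambda_k)_{ii}}=\|x_i-x_0\|_{\Lambda_k}\le2R.$$

Hadamard's inequality gives $\log\det\Lambda_k\le2d\log(8dR/\delta)\le CdL$. For large $K$, this is a contradiction. ∎

Theorem 1 benefits from favorable densities without being told about them. If the output at the returned $(\varepsilon,\delta)$-solution $\hat\theta$ has a density of at least $f_0$ between its $(\varphi-\varepsilon)$- and $\varphi$-quantiles, then $q(\hat\theta;\varphi)\le q^*+\delta V+\varepsilon/f_0$.

### 3.2 Optimality of the Rate of Convergence

The next result applies to all adaptive randomized algorithms, including those that use the numerical values of the outputs.

**Theorem 2** There is an absolute constant $c>0$ with the following property. Let A1 and A3 hold, with $d\ge4$ and $\delta\le cd^{-9}$. Suppose an algorithm uses at most $N$ observations and, on every problem on $\Theta$ satisfying A2, returns an $(\varepsilon,\delta)$-solution with probability at least $2/3$. Then

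$$N\ge c\,\Big(d\log\frac1\delta\Big)^3\frac{\varphi(1-\varphi)}{\varepsilon^2}.$$

We first construct the hard problems. The notation of Section 3.1 is no longer in force.

Let $m=\lfloor d/4\rfloor$ and $p=d-m\ge3$, and write $\theta=(x,z)\in\Re^m\times\Re^p$. Independently draw $w\sim N(0,\mathbf I/m)$ and a $p\times m$ matrix $W$ with independent $N(0,1/p)$ entries. The operator norm satisfies $E\|W\|^2\le C$ (Davidson and Szarek 2001). Also $E\|w\|^2=1$, and Chernoff's bound gives $P(\|w\|^2\le t)\le\sqrt{et}$. Hence, for an absolute constant $A\ge1$, the event

$$\mathcal G=\{1/A\le\|w\|\le A,\ \|W\|\le A\}$$

has probability at least $5/6$.

Put $r=2A^2$, and use John's theorem to arrange that $\mathbb B(r)\subseteq\Theta\subseteq\mathbb B(rd)$. Let $\kappa=\delta^{-1/3}$. By the condition on $\delta$, we may assume that $\kappa\ge d^3$ and that $\kappa$ exceeds any prescribed absolute constant. Define

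$$H(\theta)=1+\|\theta\|^2+\kappa(\|\theta\|-r)_+^2+\kappa(1-w^Tx)^2+\kappa^2\|Wx-z\|^2,$$

$$Y(\theta)=H(\theta)e^{\sigma\xi},\qquad\sigma=\frac{\varphi(1-\varphi)\log\kappa}{4\varepsilon}.\tag{18}$$

The noise $\xi$ is drawn afresh for each observation. Its density is $\varphi(1-\varphi)e^{(1-\varphi)t}$ for $t<0$ and $\varphi(1-\varphi)e^{-\varphi t}$ for $t\ge0$.

Every quantile function of (18) is a positive multiple of $H$, so A2 holds. The $\varphi$-quantile of $\xi$ is zero. Its $(\varphi-\varepsilon)$-quantile is

$$\frac{\log(1-\varepsilon/\varphi)}{1-\varphi}\ge-\frac{2\varepsilon}{\varphi(1-\varphi)}.$$

Therefore $q(\cdot;\varphi)=H$ and $q(\cdot;\varphi-\varepsilon)\ge\kappa^{-1/2}H$.

On $\mathcal G$, the point with $x=w/\|w\|^2$ and $z=Wx$ lies in $\mathbb B(r)$, so $q^*\le1+r^2$. In addition, $\delta V\le C\delta d^2\kappa^2\le C$. Every $(\varepsilon,\delta)$-solution then has $H\le C\sqrt\kappa$. Consequently, there is an event $\mathcal E$ of probability at least $1/2$ on which the returned point $(\hat x,\hat z)$ satisfies

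$$w^T\hat x\ge\frac12,\qquad\frac1{2A}\le\|\hat x\|\le r+1,\qquad\|W\hat x-\hat z\|^2\le C\kappa^{-3/2}.\tag{19}$$

We may assume that the algorithm takes exactly $N$ observations. Let $\mathscr H_t$ be generated by its random seed and the first $t$ observations, and write $E_t=E[\,\cdot\mid\mathscr H_t]$. Let $G_t\in\Re^{p\times m}$ and $h_t\in\Re^m$ be the gradients of their log-likelihood with respect to $W$ and $w$. Define

$$M_t=p^2\mathbf I+E_t\big[G_t^TG_t+\kappa h_th_t^T\big].$$

The log-density of $\xi$ is Lipschitz, and $\log H(\theta)$ is Lipschitz in $(w,W)$, uniformly over $\Theta$. The posterior density is thus a Gaussian density times the exponential of a Lipschitz function, which justifies the integrations by parts below. Its logarithmic gradients are $G_t-pW$ and $h_t-mw$.

The following is a posterior form of Hardy's inequality.

**Lemma 4** Let $(x,z)$ be $\mathscr H_t$-measurable, and let $\rho=\|Wx-z\|$. On $\{x\ne0\}$,

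$$x^TM_t^{-1}x\;E_t[\rho^{-2}]\le\frac{2(1+E_t\|W\|^2)}{(p-2)^2}.$$

*Proof.* Let $v=M_t^{-1}x/(x^TM_t^{-1}x)$, so that $v^Tx=1$ and $v^TM_tv=1/(x^TM_t^{-1}x)$. For $\iota>0$, the vector field $W\mapsto(Wx-z)v^T/(\rho^2+\iota)$ has divergence

$$\frac p{\rho^2+\iota}-\frac{2\rho^2}{(\rho^2+\iota)^2}\ge\frac{p-2}{\rho^2+\iota}.$$

Integration by parts and the Cauchy–Schwarz inequality give

$$(p-2)E_t\frac1{\rho^2+\iota}\le E_t\frac{\rho\,\|(G_t-pW)v\|}{\rho^2+\iota}\le\Big(E_t\frac1{\rho^2+\iota}\Big)^{1/2}\big(E_t\|(G_t-pW)v\|^2\big)^{1/2}.$$

The last expectation is at most $2(1+E_t\|W\|^2)\,v^TM_tv$. Rearrange and let $\iota\downarrow0$. ∎

Lemma 4 implies that information grows at a bounded relative rate, however close the queries come to the hidden subspace $z=Wx$.

**Lemma 5** With $J=\varphi(1-\varphi)/\sigma^2$, we have $E\log\det(M_N/p^2)\le CJN/d^2$.

*Proof.* Let $\theta=(x,z)$ be the point of observation $t+1$, and put $\rho=\|Wx-z\|$. The gradient of the log-likelihood changes by

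$$\sigma^{-1}(\varphi-I\{\xi<0\})\,\nabla_{(w,W)}\log H(\theta).$$

The scalar factor is independent of $(\mathscr H_t,w,W)$, with mean zero and variance $J$. Moreover,

$$\nabla_W\log H=\frac{2\kappa^2(Wx-z)x^T}H,\qquad\nabla_w\log H=-\frac{2\kappa(1-w^Tx)x}H.$$

Since $H\ge\kappa^2\rho^2$ and $H\ge\kappa(1-w^Tx)^2$, it follows that

$$E_tM_{t+1}\preceq M_t+8J\,E_t[\rho^{-2}]\,xx^T,$$

where the last term is zero if $x=0$. By concavity of the log-determinant and Lemma 4,

$$E_t\log\det M_{t+1}\le\log\det M_t+8J\,E_t[\rho^{-2}]\,x^TM_t^{-1}x\le\log\det M_t+\frac{16J(1+E_t\|W\|^2)}{(p-2)^2}.$$

Take expectations and sum over $t$, using $M_0=p^2\mathbf I$ and $p-2\ge d/4$. ∎

*Proof of Theorem 2.* Let $\nu$ be the number of eigenvalues of $M_N$ that exceed $\kappa$. We claim that $E\nu\ge cm$.

First, on $\{\nu=0\}$ we have $\hat x^TM_N^{-1}\hat x\ge\|\hat x\|^2/\kappa$. On $\mathcal E$, (19) gives $\|\hat x\|^2/\|W\hat x-\hat z\|^2\ge c\kappa^{3/2}$. Applying Lemma 4 to the returned point and taking expectations, we obtain

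$$P(\mathcal E\cap\{\nu=0\})\le C\kappa^{-1/2}\le1/4.$$

Hence $E\nu\ge1/4$.

Second, let $Q$ be the orthogonal projector onto the subspace perpendicular to $\hat x$ and to the $\nu$ leading eigenvectors of $M_N$. Then

$$\operatorname{tr}Q\ge m-\nu-1,\qquad E_N\|Qh_N\|^2\le\operatorname{tr}(QM_NQ)/\kappa\le m.$$

Integration by parts in $w$ gives $\operatorname{tr}Q=E_N[(Qw)^T(mw-h_N)]$. Since $E\|w\|^2=1$, the Cauchy–Schwarz inequality yields

$$mE\|Qw\|^2\ge m-E\nu-1-\sqrt m.$$

On $\mathcal E$, (19) gives $\|w\|^2-\|Qw\|^2\ge(w^T\hat x)^2/\|\hat x\|^2\ge c$. Therefore $E\|Qw\|^2\le1-c$, and so $E\nu\ge cm-2\sqrt m$. The first bound covers bounded $m$ and the second covers large $m$, which proves the claim.

Finally, $M_N\succeq p^2\mathbf I$ and $\kappa/p^2\ge\kappa^{1/3}$, so $\log\det(M_N/p^2)\ge(\nu/3)\log\kappa$. Lemma 5 and $m\ge d/8$ now give

$$N\ge\frac{cd^3\log\kappa}J=\frac{cd^3(\log\kappa)^3\varphi(1-\varphi)}{16\varepsilon^2}.$$

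Substituting $\log\kappa=\frac13\log(1/\delta)$ completes the proof. ∎

When $\delta\le cd^{-9}$, we have $L=O(\log(1/\delta))$, so Theorems 1 and 2 prove (3). Inverting (3) gives the rate of convergence.

**Corollary 1** Fix $\Theta$, $\varphi$, and $\varepsilon$ as in A1 and A3, with $d\ge4$. Let $\delta_N$ be the infimum of the accuracies $\delta$ that can be guaranteed under A2 with $N$ observations and probability at least $2/3$. Then, for all large $N$,

$$c'N^{1/3}(\log N)^{-4/3}\le\log(1/\delta_N)\le C'N^{1/3},$$

where $c',C'>0$ depend only on $d$, $\varphi$, and $\varepsilon$.

## 4 EXAMPLES

The following analytical examples show the scope of A2. We report no numerical experiments.

1. *Location and scale.* Let $Y(\theta)=s(\theta)X+g(\theta)$, where $s\ge0$ and $g$ are convex and continuous. A2 holds if the $(\varphi-\varepsilon)$-quantile of $X$ is nonnegative. For $\varepsilon\le0.1$, this covers test problems 2 and 4 of Song et al. (2023), at both of their levels and under both normal and Cauchy noise. When $\Theta=\mathbb B(r)$, the hard problem (18) is a positive quadratic times a noise variable, the same form as their problem 2.

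2. *Convex systems with log-concave inputs.* Let $Y(\theta)=g(\theta,X)$, where $g$ is finite and jointly convex on the whole space and $X$ has a log-concave density. By Prékopa (1973), $F(y;\theta)$ is log-concave in $(\theta,y)$. The epigraph $\{F\ge u\}$ of each quantile function is then convex, and A2 holds. One instance is the longest waiting time at a single server with appointment times $\theta$ and independent service times with log-concave densities. This output can have an atom at zero.

3. *Constant additive noise.* Let $Y(\theta)=g(\theta)+X$, where $g$ is convex and continuous, $|g|\le1$, and $X$ is standard normal. Any point with $g\le\min g+\varepsilon$ satisfies (2). The method of Obozov et al. (2026) finds one with $d^{2+1/\sqrt2}/\varepsilon^2$ observations, up to logarithmic factors. For fixed $\varphi$, the general quantile problem thus has a strictly larger dimension exponent than this mean problem.

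Song et al. (2023) assume convexity only at the level $\varphi$. Without their regularity conditions, this is not sufficient for efficient optimization.

**Proposition 1** Let $\Theta=[0,1]^d$, let A1 and A3 hold, and impose A2 only at $u=\varphi$. Any algorithm that finds an $(\varepsilon,\delta)$-solution of every such problem with probability at least $2/3$ needs at least $\frac23(5\delta)^{-d}-1$ observations.

*Proof.* Choose $a$ uniformly from a grid in $\Theta$ with spacing $5\delta$ and at least $(5\delta)^{-d}$ points. Put $g(\theta)=\|\theta-a\|_\infty$. For $0<\iota<\varepsilon$, let $Y(\theta)$ equal $\min\{g(\theta),2\delta\}$, $g(\theta)$, and $1$ with probabilities $\varphi-\iota$, $\iota$, and $1-\varphi$, respectively.

Then $q(\cdot;\varphi)=g$ is convex, while $q(\cdot;\varphi-\varepsilon)=\min\{g,2\delta\}$. A solution must lie in the cube $\{g\le2\delta\}$, and these cubes are disjoint for different $a$. Outside the cube, the output law is within $\iota$ in total variation of a law that does not depend on $a$.

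Couple the algorithm with a run under that common law. The $N$ queries and the output of this run meet at most $N+1$ cubes. The success probability is therefore at most $(N+1)(5\delta)^d+N\iota$. Let $\iota\downarrow0$. ∎

## 5 CONCLUSIONS

When the quantile functions are convex and continuous on a band of levels, black-box optimization admits the same kind of distribution-free guarantee as a sample quantile. Gains that do not depend on the output distribution suffice, which answers the gain selection question of Song et al. (2023) for this class and criterion. For $d\ge4$, $\varepsilon\le\varphi(1-\varphi)/2$, and $\delta\le cd^{-9}$, the cost relative to estimating one quantile is $\Gamma^3$, up to a factor $\log^4\Gamma$.

Several questions remain. We have not closed the logarithmic gap, and the lower bound does not cover $d\le3$ or coarse accuracies. The constant $K$ has not been optimized, so (7) is a theoretical prescription. Finally, common random numbers would remove the noise from ratios of outputs in (18), and it would be useful to know under which sample-path conditions they reduce the exponent three.
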